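# A short proof of exact recovery from blocks of measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bigot, Boyer and Weiss stated that a sparse vector with random signs is recovered by ℓ¹ minimization, with high probability, from sufficiently many blocks of rows drawn independently from an orthogonal matrix. We give a short and self-contained proof of their theorem. It follows one linear recursion through the sampled blocks, and its only probabilistic estimate is Markov's inequality. The proof applies to any fixed sign pattern, lowers the constant, and dispenses with one of their two conditions on the number of blocks. We end by showing that a variable step size replaces the squared logarithm in the remaining condition by a single one.**

Key-words: compressed sensing, block sampling, non-uniform recovery, ℓ¹ minimization, martingales.

## I. Introduction

Devices such as magnetic resonance scanners collect their samples in groups, for instance along lines of the Fourier plane. Bigot, Boyer and Weiss [1] model this constraint by drawing predefined blocks of rows of an orthogonal matrix independently at random. Their main result, [1, Theorem III.2], gives a number of blocks that suffices to recover a sparse vector with random signs from noise-free data. Its proof is omitted in [1] because of its length. It rests on matrix extensions of symmetrization and of Rudelson's lemma, following [2].

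Two other routes to such results are known. The closest statement is [3, Theorem 3.3], which combines random signs with Bernstein-type estimates on the sampled Gram matrix. Arbitrary signs are treated in [4], [5], [6] by the golfing scheme of [7], [8], where the samples are split into batches and concentration is proved for each batch. These works involve finer, support-dependent quantities that we do not consider. Both routes use a matrix concentration inequality on the support and further concentration estimates off the support.

In this paper, we make one small correction per block, and we never need a sum of random matrices to be close to its mean. A single deterministic inequality shows that the residual on the support decays and, by telescoping, that each coordinate off the support is a martingale with small quadratic variation. Starting the same recursion from the basis vectors of the support replaces the usual study of the Gram matrix. The proof thus needs no matrix or vector concentration inequality, no batches and no random signs.

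Several ingredients are borrowed. The recursion is a damped golfing scheme with one block per batch, and approximate dual certificates come from [7], [8]. On the support, it is a relaxed randomized Kaczmarz iteration, whose mean-square decay is obtained as in [9]. Martingale bounds on the off-support coordinates of stochastic gradients appear in streaming regression [10]. Products of one-sample corrections are also used for matrix completion in [11], together with noncommutative moment inequalities. Our contribution is the elementary analysis described above.

## II. Problem setting

### A. Notation

Let $A\in\mathbb C^{n\times n}$ satisfy $A^*A=\mathrm{Id}_n$. Its rows are partitioned into blocks $B_1,\dots,B_M$, so that $\sum_j B_j^*B_j=\mathrm{Id}_n$. For a matrix or a vector, $\|\cdot\|_\infty$ is the largest modulus of an entry.

We write $v(j)$ for the $j$-th coordinate of $v\in\mathbb C^n$, $(e_j)$ for the canonical basis, and $\langle u,v\rangle=u^*v$. For $S\subset\{1,\dots,n\}$, the vector $v^S\in\mathbb C^n$ equals $v$ on $S$ and vanishes elsewhere. The vector $\operatorname{sgn}(v)$ has entries $v(j)/|v(j)|$ on the support of $v$ and vanishes elsewhere.

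### B. The random blocks

Fix positive weights $\pi_1,\dots,\pi_M$ with sum one, and draw $J_1,\dots,J_m$ independently with $\mathbb P(J_k=j)=\pi_j$. As in [1], set

$$X_k=\frac{B_{J_k}}{\sqrt{\pi_{J_k}}},\qquad \widetilde{A_m}=\frac1{\sqrt m}\begin{bmatrix}X_1\\ \vdots\\ X_m\end{bmatrix}.$$

The conditional expectation given $X_1,\dots,X_k$ is denoted by $\mathbb E_k$.

### C. Reconstruction problem

A signal $x\in\mathbb C^n$ is estimated by solving

$$\min_{z\in\mathbb C^n}\|z\|_1\quad\text{subject to}\quad \widetilde{A_m}z=\widetilde{A_m}x. \tag{1}$$

## III. Non-uniform recovery for arbitrary signs

The number of blocks is governed by one coherence parameter.

**Definition III.1.** We set
$$\mu=\max_{1\le j\le M}\frac{\|B_j^*B_j\|_\infty}{\pi_j}.$$

Besides independence, we only use the following two properties, valid for all $k$ and $j$:

$$\mathbb E\,X_k^*X_k=\mathrm{Id}_n,\qquad \|X_ke_j\|_2^2\le\mu. \tag{2}$$

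**Theorem III.2.** *Let $n\ge2$, $\varepsilon\in(0,1)$ and $L=\ln(2^{3/4}n/\varepsilon)$. Fix $x\in\mathbb C^n$ with support $S$ of cardinality $s\ge1$. If*

$$m\ge 256\,s\mu L^2, \tag{3}$$

*then $x$ is the unique solution of (1) on an event of probability at least $1-\varepsilon$. This event depends on $x$ only through $\operatorname{sgn}(x)$.*

**Remark.** This contains [1, Theorem III.2]. That theorem assumes (3) with the larger constant $256\kappa^2$, where $\kappa=(\sqrt{17}+1)/4$, and a second lower bound on $m$ involving spectral norms of the blocks restricted to $S$. It also takes the signs of $x$ to be Rademacher or Steinhaus variables, independent of the blocks. To deduce it, condition on the signs. The cases $s=0$ and $n=1$ are trivial, since then $x=0$ or $\widetilde{A_m}$ is injective.

### A. A scalar tail bound

The first lemma is a standard exponential martingale estimate in the spirit of [12]. We include its proof.

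**Lemma III.3.** *Let $\tau>0$, and for $1\le k\le m$ let $d_k$ be a real function of $X_1,\dots,X_k$ with $\mathbb E_{k-1}d_k=0$. If $\max_k|d_k|\le\tau$ and $\sum_k d_k^2\le\tau$ almost surely, then*
$$\mathbb P\Big(\sum_k d_k>\tfrac12\Big)\le e^{-1/(16\tau)}.$$

*Proof.* Let $\lambda=1/(4\tau)$. Since $e^{t-t^2}\le1+t$ for $|t|\le1/4$,
$$\mathbb E\exp\Big(\lambda\sum_k d_k-\lambda^2\tau\Big)\le\mathbb E\prod_k(1+\lambda d_k)=1.$$
By Markov's inequality, the probability is at most $e^{\lambda^2\tau-\lambda/2}=e^{-1/(16\tau)}$. ∎

### B. One pass through the blocks

Let $u$ be supported in $S$. We move $u$ along the row space of $\widetilde{A_m}$ so as to erase its entries on $S$. Given a step size $\eta>0$, define

$$g_0=u,\qquad r_k=g_k^S,\qquad g_k=g_{k-1}-\eta X_k^*X_k\,r_{k-1}. \tag{4}$$

**Lemma III.4.** *Let $u$ be a fixed vector supported in $S$ with $\|u\|_2^2\le s$. Let $0<\tau\le1$ and $\eta=\tau/(s\mu)$. Then*

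$$\mathbb P\big(\|r_m\|_1>\tfrac14\big)\le16\,s\|u\|_2^2\,e^{-\eta m},$$

*and, for every $j\notin S$,*

$$\mathbb P\big(|g_m(j)|>\tfrac1{\sqrt2}\big)\le4e^{-1/(16\tau)}.$$

*Proof.* Put $v_k=X_k^*X_kr_{k-1}$ and $q_k=\|X_kr_{k-1}\|_2^2=\langle r_{k-1},v_k^S\rangle$. By (2) and the Cauchy–Schwarz and triangle inequalities,

$$\|v_k\|_\infty^2\le\mu q_k,\qquad q_k\le\mu\|r_{k-1}\|_1^2\le s\mu\|r_{k-1}\|_2^2. \tag{5}$$

In particular $\eta\|v_k^S\|_2^2\le\eta s\mu q_k\le q_k$. Expanding the squared norm of $r_k=r_{k-1}-\eta v_k^S$ then gives the key inequality

$$\eta q_k\le\|r_{k-1}\|_2^2-\|r_k\|_2^2. \tag{6}$$

*On the support.* By (2), $\mathbb E_{k-1}q_k=\|r_{k-1}\|_2^2$, so (6) yields $\mathbb E\|r_k\|_2^2\le(1-\eta)\,\mathbb E\|r_{k-1}\|_2^2$. Hence $\mathbb E\|r_m\|_1^2\le s\|u\|_2^2e^{-\eta m}$, and Markov's inequality gives the first claim.

*Off the support.* Fix $j\notin S$ and $\omega\in\{\pm1,\pm\mathrm i\}$. Let $d_k=-\eta\operatorname{Re}(\omega v_k(j))$, so that $\sum_kd_k=\operatorname{Re}(\omega g_m(j))$. Since $\mathbb E_{k-1}v_k=r_{k-1}$ vanishes at $j$, we have $\mathbb E_{k-1}d_k=0$. Summing (6) shows that $\|r_k\|_2^2\le s$ for all $k$ and that $\sum_k\eta q_k\le s$. Therefore, by (5),

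$$d_k^2\le\eta^2\mu q_k\le(\eta s\mu)^2=\tau^2,\qquad \sum_kd_k^2\le\eta\mu\sum_k\eta q_k\le\tau,$$

and Lemma III.3 applies. If $|g_m(j)|>1/\sqrt2$, then $\operatorname{Re}(\omega g_m(j))>1/2$ for one of the four values of $\omega$. The second claim follows. ∎

### C. Proof of Theorem III.2

Take $\tau=1/(64L)\le1$, so that $\eta m\ge4L$ by (3). Run (4) from each member $u$ of the family $U$ formed by $\operatorname{sgn}(x)$ and the $s$ vectors $e_\ell$, $\ell\in S$. Their squared norms add up to $2s$. By Lemma III.4 and a union bound, all $s+1$ runs satisfy

$$\|g_m^S\|_1\le\tfrac14,\qquad\|g_m^{S^c}\|_\infty\le\tfrac1{\sqrt2}, \tag{7}$$

except with probability at most

$$\big(32s^2+4(s+1)(n-s)\big)e^{-4L}\le32n^2\cdot\frac{\varepsilon^4}{8n^4}\le\varepsilon.$$

Suppose that (7) holds for all runs, and let $h\ne0$ belong to $\ker\widetilde{A_m}$. Set
$$a=\max_{u\in U}|\langle u,h\rangle|,\qquad b=\|h^{S^c}\|_1,$$
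and note that $\|h^S\|_\infty\le a$. Since $X_kh=0$ for every $k$, each run satisfies $\langle u,h\rangle=\langle g_m,h\rangle$. Thus (7) gives $a\le a/4+b/\sqrt2$, that is, $a\le\frac{2\sqrt2}{3}b$. If $b=0$, then $a=0$ and $h=0$, which is excluded. Hence $a<b$, and

$$\|x+h\|_1\ge\operatorname{Re}\langle\operatorname{sgn}(x),x+h\rangle+b\ge\|x\|_1-a+b>\|x\|_1 .$$

So $x$ is the unique solution of (1). ∎

## IV. Discussion and examples

The proof of the theorem of [1] is now complete. This section draws some further consequences from the same argument.

### A. Variable steps - a single logarithm

The step can be increased as the residual shrinks, much as the later batches in [8] are smaller than the first ones. This leads to a bound of order $s\mu\ln(n/\varepsilon)$, to be compared with the order $s\mu\ln(4n)\ln(12/\varepsilon)$ given by [4, Theorem 3.1 and Proposition 3.3].

**Proposition IV.1.** *Theorem III.2 remains true when (3) is replaced by $m\ge396\,s\mu L$.*

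*Proof.* Let $u\in U$, $K=128L$ and $t_k=\|r_k\|_2/\sqrt s$. At step $k$ of (4), replace $\eta$ by
$$\eta_k=\frac1{s\mu(1+Kt_{k-1})}.$$
This step depends only on $X_1,\dots,X_{k-1}$, and $\eta_ks\mu\le1$. So (5), (6) and $\mathbb E_{k-1}d_k=0$ still hold, with $\eta_k$ in place of $\eta$. The differences $\Delta_k=t_{k-1}-t_k$ are nonnegative, their sum is at most $t_0\le1$, and (6) gives

$$\eta_kq_k\le2s\,t_{k-1}\Delta_k. \tag{8}$$

*Off the support.* We have $d_k^2\le\eta_k^2\mu q_k$ and $\eta_ks\mu t_{k-1}\le1/K$. Then (5) gives $|d_k|\le1/K$, and (8) gives $d_k^2\le2\Delta_k/K$. Lemma III.3 applies with $\tau=2/K$, and $\mathbb P(|g_m(j)|>1/\sqrt2)\le4e^{-4L}$ for $j\notin S$.

*On the support.* Let $\Phi_k=t_ke^{Kt_k}$. When $t_{k-1}>0$, the ratio $w_k=q_k/(s^2\mu t_{k-1}^2)$ lies in $[0,1]$ and has conditional mean $1/(s\mu)$. Inequality (8) reads $w_k/2\le(K+1/t_{k-1})\Delta_k$, whence

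$$\frac{\Phi_k}{\Phi_{k-1}}=\Big(1-\frac{\Delta_k}{t_{k-1}}\Big)e^{-K\Delta_k}\le e^{-w_k/2}\le1-\frac{w_k}3.$$

When $t_{k-1}=0$, we have $\Phi_k=0$. In both cases $\mathbb E_{k-1}\Phi_k\le e^{-1/(3s\mu)}\Phi_{k-1}$, and so

$$\mathbb P\big(\|r_m\|_1>\tfrac14\big)\le4s\,\mathbb E\Phi_m\le4s\,e^{K-m/(3s\mu)}\le4s\,e^{-4L}.$$

Thus (7) holds for all runs except with probability at most $4n(s+1)e^{-4L}\le\varepsilon$. We conclude as in Section III-C. ∎

### B. Isolated Fourier measurements

The Dirac comb example of [13] shows that Proposition IV.1 is, in general, sharp up to a constant when $\varepsilon\le1/n$. Let $A$ be the Fourier matrix on $\mathbb Z/n\mathbb Z$, with one-row blocks drawn uniformly, so that $\mu=1$. Let $s\ge2$ divide $n$, and let $x$ be the indicator of the multiples of $n/s$.

Then $Ax$ has $n/s$ nonzero entries. With probability $(1-1/s)^m\ge4^{-m/s}$, all of them are missed and (1) returns $0$. Recovery with probability $1-\varepsilon$ therefore requires $m\ge s\ln(1/\varepsilon)/\ln4$, which is at least $sL/(3\ln4)$ for $\varepsilon\le1/n$.

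### C. Drawing probability and overlapping blocks

The two conditions of [1] lead to two candidate drawing probabilities. Only the first is relevant to our bounds: $\mu$ is minimized by taking $\pi_j$ proportional to $\|B_j^*B_j\|_\infty$, and it then equals $\sum_j\|B_j^*B_j\|_\infty$.

The proofs also apply to any independent random matrices satisfying (2). This includes overlapping blocks that cover all the rows of $A$, once each row is divided by the square root of the number of blocks containing it, as in [4].

## V. Conclusion

The recovery theorem of [1] follows from inequality (6), used once in expectation and once as a telescoping sum. The argument concerns a fixed sparse signal, noise-free data and the global parameter $s\mu$. It would be interesting to know whether an equally short proof can reach the support-dependent bounds of [3], [5].
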